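\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Finite-sample dominance, minimaxity and admissibility\\ of double shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of an $n\times p$ normal mean matrix $M$.
Matsuda, Komaki and Strawderman showed that multiplying the singular value shrinkage prior by $\|M\|_\F^{-\gamma}$ improves the generalized Bayes estimator asymptotically.
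We determine, up to absolute constants, when it does so in finite samples.
For every sample size, the Frobenius risk decreases at every $M$ if $n(\gamma+2)^2\le c_1p^5$, and it increases at some $M$ if $n(\gamma+2)^2\ge c_2p^5$.
For the recommended exponent $\gamma=p^2+p-2$, dominance holds when $n\le 3p/2+1$.
We also prove that this exponent gives a minimax and admissible estimator for all $n\ge p+2$, which answers a question of those authors.
After a shift in the norm, dominance holds in every dimension, even under the matrix quadratic loss.
The Frobenius dominance and minimaxity results carry over to Bayesian predictive densities.
\end{abstract}

\section{Introduction}
Let $Y$ be the average of $N$ independent $n\times p$ random matrices, each with unknown mean $M$ and independent normal entries of unit variance, so that $Y\sim \mathrm{N}_{n,p}(M,I_n,N^{-1}I_p)$.
An estimator $\hat M$ is evaluated by its Frobenius risk $\E_M\|\hat M-M\|_\F^2$, whose minimax value is $np/N$.
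Throughout, $p\ge2$ and $n\ge p+2$.

\citet{EM72} improved on $Y$ by an empirical Bayes estimator that shrinks its singular values.
\citet{MK15} obtained a minimax generalized Bayes estimator with the same behavior from the singular value shrinkage prior
\[
\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2}.
\]
See \citet{T08}, \citet{TK17} and \citet{LMK24} for other priors that yield minimax estimators or predictive densities.

\citet{MKS23} proved that the estimator based on $\pi_{\rm SVS}$ is inadmissible.
Following \citet{EM76}, they added scalar shrinkage:
\begin{equation}\label{prior}
\pi_\gamma(M)=\pi_{\rm SVS}(M)\|M\|_\F^{-\gamma},\qquad 0\le\gamma<p^2+p .
\end{equation}
This is their $\pi_{\rm MSVS1}$, and priors of this form also appear in \citet{TK17}.
Write $\hat M_\gamma$ for the generalized Bayes estimator and $R_\gamma(M)$ for its Frobenius risk.
By their Theorem~3.1, at a fixed $M$ of full rank,
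\begin{equation}\label{limit}
N^2\{R_0(M)-R_\gamma(M)\}\to\frac{\gamma(2p^2+2p-4-\gamma)}{\|M\|_\F^2}\qquad(N\to\infty).
\end{equation}
The limit is positive for $\gamma>0$, is largest at $\gamma=p^2+p-2$, and does not involve $n$.
It does not imply dominance for any $N$, because $NR_\gamma(M)$ is a function of $\sqrt N M$ and \eqref{limit} describes only the tail of this function.
They proved minimaxity for $\gamma\le 2p^2+2p-2-np$, a range that never contains $p^2+p-2$, and left admissibility open.

In this paper, we give the finite-sample form of their theorem.
Up to absolute constants, $\hat M_\gamma$ dominates $\hat M_0$ if and only if
\[
n\lesssim \frac{p^5}{(\gamma+2)^2}.
\]
We also give an explicit sufficient condition, with a lower bound on the risk reduction that is valid for all $M$ and $N$.
With no restriction on $n$, we prove that $\hat M_\gamma$ is minimax for $\gamma\le p^2+p-2$ and admissible exactly for $\gamma\ge p^2+p-2$, and we obtain a generalized Bayes estimator that dominates $\hat M_0$ under the matrix quadratic loss.
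The main tools are two inequalities for a Wishart matrix truncated in the Loewner order.

Section~\ref{sec_risk} derives the exact risk.
Section~\ref{sec_dom} treats dominance, Section~\ref{sec_adm} treats minimaxity and admissibility, and Section~\ref{sec_pred} treats prediction.
The two Wishart inequalities are proved in the Appendix.

\section{Exact risk of double shrinkage priors}\label{sec_risk}
Here, we express the risk through a truncated Wishart distribution.
We work with the slightly larger family
\[
\pi_{\gamma,\tau}(M)=\pi_{\rm SVS}(M)(\tau+\|M\|_\F^2)^{-\gamma/2},\qquad 0<\gamma<p^2+p,\quad\tau\ge0 .
\]
Replacing $(Y,M,\tau)$ by $(\sqrt NY,\sqrt NM,N\tau)$ multiplies risks by $N$ and reduces the problem to $N=1$.
We therefore take $N=1$ in this section and in the proofs of Sections~\ref{sec_dom} and \ref{sec_adm}, whose results hold for every real $N>0$.
Put
\[
\alpha=\frac\gamma2,\quad a=\frac{n-p-1}2,\quad \kappa=\frac{p+1}2,\quad A=pa,\quad q=p\kappa,\quad K_0=\frac n{p+1}=1+\frac Aq .
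\]
For $x\in(0,\infty)^p$, let $X=\diag(x)$, $|x|=\sum_ix_i$, $\partial_i=\partial/\partial x_i$ and $\cE=\sum_ix_i\partial_i$.
The operator norm is $\|\cdot\|$, and $C$ is an absolute constant that may change from line to line.

Let $\Pi$ be the orthogonal projection onto a uniformly distributed $(p+1)$-dimensional subspace of $\mathbb R^n$.

\begin{lemma}\label{lem_mix}
Up to a constant factor, $\pi_{\rm SVS}(M)\dd M$ is the average over $\Pi$ of the Lebesgue measure on the $2q$-dimensional space $\{M:\Pi M=M\}$.
\end{lemma}
\begin{proof}
Both measures are invariant under left multiplication by orthogonal matrices, so they are determined by their images under $M\mapsto S=M^\top M$.
For $k\ge p$, the image of the Lebesgue measure on $\mathbb R^{k\times p}$ is a multiple of $\det(S)^{(k-p-1)/2}\dd S$ \citep[Theorem~2.1.14]{M82}.
Taking $k=n$ and $k=p+1$ shows that both images are multiples of $\dd S$.
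\end{proof}

Let $Q$ be the leading $p\times p$ block of $\Pi$, and let $F(x)=\E[e^{\tr XQ}]$.
This is the function ${}_1F_1(\kappa;n/2;X)$ in the marginal density found by \citet{MK15}.
Write $\E_x$ for expectation under the law tilted by $e^{\tr XQ}/F(x)$, and put
\[
b_i(x)=\E_x[Q_{ii}]\in(0,1),\qquad u_i(x)=x_ib_i(x),\qquad U(x)=\sum_iu_i(x).
\]
The argument is omitted when it is $x$.
The matrix $\E_x[\Pi]$ is diagonal, by invariance under sign changes of coordinates.
Since $\log F(sx)$ is convex in $s$ and $\E[Q]=I_p/K_0$,
\begin{equation}\label{convex}
\frac{U(sx)}s=\frac{\dd}{\dd s}\log F(sx)\ \text{ is nondecreasing in $s$ and lies in }\Big[\frac{|x|}{K_0},|x|\Big].
\end{equation}

We have $I_p-Q=Z^\top Z$, where $Z$ is a $2a\times p$ block of a Haar orthogonal matrix of order $n$.
A $k\times l$ block with $k+l\le n$ has density proportional to $\det(I_l-Z^\top Z)^{(n-k-l-1)/2}$ on $\{\|Z\|\le1\}$ \citep[Chapter~7]{E89}, so our $Z$ is uniform on this ball.
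Let $G$ be a $2a\times p$ matrix with independent $\mathrm N(0,1/2)$ entries, and put
\[
P(x)=\Pr(G^\top G\preceq X),\qquad \psi_i=x_i\partial_i\log P\ge0,\qquad\rho=\sum_i\psi_i .
\]
Under $\E_x$, the matrix $ZX^{1/2}$ has the law of $G$ given $G^\top G\preceq X$.
The same change of variables gives the classical relation $F(x)\propto e^{|x|}P(x)\prod_ix_i^{-a}$.
Hence
\begin{equation}\label{upsi}
u_i=x_i-a+\psi_i,\qquad U=|x|-A+\rho .
\end{equation}
The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem_mono}
For every $i$ and $x$, the function $s\mapsto\psi_i(sx)$ is nonincreasing.
\end{lemma}

\begin{lemma}\label{lem_var}
For every $x$, we have $\Var_x(\tr XQ)\le C\sqrt{n/p}\;U(x)$.
\end{lemma}

Lemma~\ref{lem_mono} says that $\E[G^\top G\mid G^\top G\preceq sX]$ increases with $s$ in the Loewner order.
Monotonicity of its trace is known from \citet{CFM04}, and the case where $G$ has one row follows from \citet{MO15}.

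From now on, $t\in(0,1)$ and $s=1-t$.
Let $\av{\cdot}$ denote expectation under the density
\[
f(t)\propto t^{\alpha-1}s^{q-\alpha-1}e^{-\tau/(2s)}F(sx),
\]
and put $\eta=\av t$ and $\bar u_i=\av{u_i(sx)}$.
Define $x$ from the data by $Y^\top Y=2VXV^\top$ with $V$ orthogonal.

\begin{lemma}\label{lem_risk}
The generalized Bayes estimator for $\pi_{\gamma,\tau}$ is $\hat M=YV\diag(\bar u_i/x_i)V^\top$.
It satisfies $\E_M[(\hat M-M)^\top(\hat M-M)]=\E_M[V\diag(\hat r_i)V^\top]$, where
\[
\hat r_i=2x_i-n+4\kappa-4\av{t\{u_i(sx)+\kappa\}}-2\bar u_i^2/x_i .
\]
The same formulas with $t\equiv0$ hold for $\pi_{\rm SVS}$.
\end{lemma}
\begin{proof}
By equivariance, we may compute posterior moments at $Y=(\sqrt{2X}\ \ O)^\top$.
We use a normal scale mixture as in \citet{S71}:
\[
(\tau+\|M\|_\F^2)^{-\alpha}\propto\int_0^\infty\lambda^{\alpha-1}e^{-\lambda(\tau+\|M\|_\F^2)/2}\dd\lambda,\qquad\lambda=t/s .
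\]
By Lemma~\ref{lem_mix}, the posterior is as follows.
The variable $t$ has density $f$.
Given $t$, the law of $\Pi$ is that of $\E_{sx}$.
Given both, $M\sim\mathrm N_{n,p}(s\Pi Y,s\Pi,I_p)$.
This gives $\hat M$ and
\[
\E[M^\top M\mid Y]=2\diag\big(\av{s\{u_i(sx)+\kappa\}}\big).
\]
The Jacobian of a posterior mean is the posterior covariance.
Thus Stein's identity shows that the risk matrix is the expectation of
\[
(\hat M-Y)^\top(\hat M-Y)+2\big(\E[M^\top M\mid Y]-\hat M^\top\hat M\big)-nI_p .
\]
The identity applies because the posterior second moments are $O(1+\|Y\|_\F^2)$.
Substitution gives $\hat r_i$.
\end{proof}

Therefore, the risk matrix of $\hat M_0$ minus that of $\hat M$ is $2\E_M[V\diag(D_i)V^\top]$, where
\begin{equation}\label{Di}
D_i=2\av{t\{u_i(sx)+\kappa\}}-\frac{u_i^2-\bar u_i^2}{x_i}.
\end{equation}
The Frobenius risks differ by $2\E_M[D]$, where $D=\sum_iD_i$.
When $\tau=0$, integrating the derivative of $t^\alpha s^{q-\alpha}F(sx)$ gives
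\begin{equation}\label{ident}
\av{t\{U(sx)+q\}}=\alpha,\qquad\text{and so}\qquad \frac\alpha{|x|+q}\le\eta\le\frac\alpha q .
\end{equation}
By \eqref{upsi} and Lemma~\ref{lem_mono},
\begin{equation}\label{ell}
u_i(sx)+tx_i=u_i+\ell_i(t),\qquad \ell_i(t)=\psi_i(sx)-\psi_i(x),
\end{equation}
where $\ell_i$ is nonnegative and nondecreasing.
In particular, $u_i\le\bar u_i+\eta x_i$.

\begin{lemma}\label{lem_lower}
We have $D_i\ge2\kappa\eta-x_i(2\av{t^2}-\eta^2)$.
Moreover, let $\alpha\le q-1$, and put $K=K_0$ if $\tau=0$ and $K=1$ if $\tau\ge2A$.
In both cases,
\[
|x|\eta\le K\alpha,\qquad |x|\av{t^2}<K(\alpha+1)\eta,\qquad |x|(2\av{t^2}-\eta^2)<\{2K(\alpha+1)-\alpha\}\eta .
\]
\end{lemma}
\begin{proof}
Two nondecreasing functions of $t$ have nonnegative covariance.
Hence \eqref{ell} gives $\av{tu_i(sx)}\ge\eta(\bar u_i+\eta x_i)-x_i\av{t^2}$.
Also, $(u_i^2-\bar u_i^2)/x_i\le2\eta\bar u_i+\eta^2x_i$.
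These two bounds prove the first claim.

Next, $f'/f=(\alpha-1)/t-\mu$, where
\begin{equation}\label{mu}
\mu(t)=\frac{U(sx)+q-\alpha-1}s+\frac\tau{2s^2}=|x|+\frac1s\Big\{\rho(sx)+q-\alpha-1+\frac\tau{2s}-A\Big\}.
\end{equation}
Write $\mu=\mu_1+\mu_2$, with $\mu_1=U(sx)/s$ if $\tau=0$ and $\mu_1=|x|$ if $\tau\ge2A$.
By \eqref{convex} and Lemma~\ref{lem_mono}, $|x|/K\le\mu_1\le|x|$, and $\mu_2$ is nonnegative and nondecreasing.
Integrating $(t^jf)'$ for $j=1,2$ gives
\[
(\alpha+j-1)\av{t^{j-1}}=\av{t^j\mu_1}+e_j,\qquad e_j=\av{t^j\mu_2}+f(1-).
\]
We have $e_2\ge\eta e_1$ because $t\mu_2$ is nondecreasing.
Also $e_1>0$, since $\mu_2\equiv0$ only when $\tau=0$ and $\alpha=q-1$, and then $f(1-)>0$.
Thus $\alpha-e_1\le|x|\eta\le K\alpha$ and $|x|\av{t^2}\le K(\alpha+1-e_1)\eta$.
The three inequalities follow because $K\ge1$.
\end{proof}

\section{Improvement by scalar shrinkage in finite samples}\label{sec_dom}
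Here, we determine when the prior \eqref{prior} improves on $\pi_{\rm SVS}$ at every $M$.
Let $\theta_0=(\gamma+2)/\{32(p^2+p)\}$.

\begin{theorem}\label{th_main}
There are absolute constants $c_1,c_2>0$ such that the following hold for all $p\ge2$, $n\ge p+2$, $0<\gamma<p^2+p$ and $N>0$.
\begin{enumerate}
\item[(i)] If $n(\gamma+2)^2\le c_1p^5$, then $R_\gamma(M)<R_0(M)$ for every $M$.
\item[(ii)] If $n(\gamma+2)^2\ge c_2p^5$, then $R_\gamma(M)>R_0(M)$ whenever $NM^\top M=2\theta nI_p$ with $\theta_0/2\le\theta\le\theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
We have $u_i^2-\bar u_i^2\le2u_i(u_i-\bar u_i)\le2\eta u_ix_i$.
Hence \eqref{Di} and \eqref{ident} give $D\ge2(\alpha-\eta U)$, and it suffices to prove $\eta U<\alpha$ for every $x$.

By Lemma~\ref{lem_var}, $\cE U=U+\Var_x(\tr XQ)\le KU$ with $K=1+C\sqrt{n/p}$.
Thus $U(sx)\ge s^KU$.
For sufficiently small $c_1$, the assumption implies
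\begin{equation}\label{Kcond}
K(\alpha+1)\le q .
\end{equation}
Put $\lambda=U/K$.
By \eqref{convex}, $F(sx)\exp(-\lambda s^K)$ is nonincreasing in $t$.
Therefore, replacing $F(sx)$ by $\exp(\lambda s^K)$ in $f$ does not decrease the mean of $t$.
Expanding the exponential, and writing $B_j=\int_0^1t^{\alpha-1}s^{q-\alpha-1+jK}\dd t$, we obtain
\begin{equation}\label{series}
\frac{\eta U}\alpha\le\sum_{j\ge0}\frac{\lambda^{j+1}}{(j+1)!}\,\frac{K(j+1)}{q+jK}B_j\bigg/\sum_{j\ge0}\frac{\lambda^j}{j!}B_j .
\end{equation}
From $s^K\ge1-Kt$ and \eqref{Kcond},
\[
\frac{B_{j+1}}{B_j}\ge1-\frac{K\alpha}{q+jK}\ge\frac{K(j+1)}{q+jK}.
\]
Hence the numerator in \eqref{series} is at most the denominator minus $B_0$, and $\eta U<\alpha$.
\end{proof}

\begin{proof}[Proof of (ii)]
Note that $\theta_0=(\alpha+1)/(32q)$ and $1/(64q)\le\theta\le1/24$.
Put $\omega=\theta^2n$ and $\delta=e^{-\omega/800}$.
The assumption gives $\omega\ge c_2p/128^2$.
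For large $c_2$, it follows that $n\le(64q)^2\omega\le C\omega^5$.
Thus $p/\omega$ and $n^4\sqrt\delta$ are smaller than any prescribed absolute constant once $c_2$ is large.
We use this repeatedly, together with $\sqrt{\kappa n}\le\theta n\sqrt{p/\omega}$.

\emph{Step 1: a bound for all $x$.}
Write $v_i=u_i(sx)$ and $\ell=\sum_i\ell_i$.
By \eqref{Di} and Jensen's inequality, $D\le\av L$, where
\[
L(t)=\sum_i\Big\{2\kappa t+\frac{v_i^2+2tx_iv_i-u_i^2}{x_i}\Big\}.
\]
Since $u_i+\ell_i=v_i+tx_i\le x_i$,
\begin{equation}\label{L}
L(t)\le2qt-|x|t^2+2\ell(t).
\end{equation}
By \eqref{convex} and \eqref{upsi}, $A-\rho(sx)\ge s\{A-\rho(x)\}$, so $\ell(t)\le At$.
With \eqref{ident}, this gives $D\le2(q+A)\eta\le n\alpha$.

\emph{Step 2: a likely event.}
Let $w_i=x_i-n/2$, and let $\mathcal G$ be the event that $\theta n/2\le w_i\le3\theta n/2$ for all $i$.
With probability at least $1-2e^{-r^2/2}$, the singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+r$ of $\sqrt k$ \citep[Theorem~II.13]{DS01}.
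Take $r=\sqrt\omega/20\ge\sqrt p$, and apply this to $E=Y-M$ and to $M^\top E/\sqrt{2\theta n}$.
Outside an event of probability at most $4\delta$, we get $\|E^\top E-nI_p\|\le\theta n/4$ and $\|M^\top E\|\le\theta n/8$.
Hence $\Pr(\mathcal G^c)\le4\delta$.

In Steps 3 and 4, assume $\mathcal G$, so that $n/2\le x_i\le n$, and put $t_0=\theta/4$.

\emph{Step 3: large $t$.}
Apply \eqref{pde} in the Appendix at $sx$, and keep only the term $j=i$ of the sum.
For all $t\in[0,1)$, this gives
\begin{equation}\label{vbound}
v_i(v_i+tx_i-w_i)\le\kappa x_i,\qquad\text{and so}\qquad v_i\le(w_i-tx_i)_++\sqrt{\kappa n}.
\end{equation}
The first inequality yields $v_i^2+2tx_iv_i\le2\kappa x_i+w_i^2-(w_i-v_i)^2$.
Also, $u_i\ge w_i\ge0$ by \eqref{upsi}.
For $t\ge t_0$, the second inequality yields $w_i-v_i\ge\theta n/8-\sqrt{\kappa n}\ge\sqrt{5\kappa n}$.
Hence
\[
L(t)\le\sum_i\{4\kappa-(w_i-v_i)^2/x_i\}\le-q\le-qt\qquad(t\ge t_0).
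\]

\emph{Step 4: small $t$.}
For $t\le t_0$, we have $sx_i\ge(1+\theta/2)n/2$.
The singular value bound for $\sqrt2G$ then gives $1-P(sx)\le2\delta$.
Let $\zeta=\|G\|_\F^2$, which is gamma distributed with shape $A$.
Rescaling the integral that defines $P$ shows that
\[
\cE P=\E[A-\zeta;\,G^\top G\preceq X],\qquad \cE^2P=\E[(A-\zeta)^2-\zeta;\,G^\top G\preceq X].
\]
Both integrands have mean zero and second moment at most $CA^2$.
By the Cauchy--Schwarz inequality on the complementary event, both expressions are at most $CA\sqrt\delta$ in absolute value at $sx$.
Hence $\ell'(t)=-(\cE^2\log P)(sx)/s\le Cn^4\sqrt\delta\le1$, and \eqref{L} gives
\begin{equation}\label{Lsmall}
L(t)\le3qt-|x|t^2\qquad(t\le t_0).
\end{equation}
By \eqref{convex}, \eqref{mu} and the case $t=0$ of \eqref{vbound}, we have $\mu\le U+2q\le3\theta np$ on $(0,t_0]$.
Put $m_j=\int_0^{t_0}t^jf\dd t$.
Integrating the derivative of $t^2(t_0-t)f$ over $(0,t_0)$ gives
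\[
(\alpha+1)m_1\le\Big(\frac{\alpha+2}{t_0}+3\theta np\Big)m_2\le4\theta np\,m_2\le8\theta|x|m_2 .
\]
Since $\theta\le\theta_0$, we get $|x|m_2\ge4qm_1$.
By \eqref{Lsmall}, $\int_0^{t_0}Lf\dd t\le-qm_1$.

Steps 3 and 4 and \eqref{ident} show that $D\le-q\eta\le-q\alpha/(np+q)\le-\alpha/n$ on $\mathcal G$.
Together with Step 1, this yields $\E_M[D]\le\alpha\{-(1-4\delta)/n+4n\delta\}<0$.
\end{proof}

The matrices in (ii) approach $O$ at the rate $N^{-1/2}$, which is why \eqref{limit} does not detect them.
Part (i) may be empty when $\gamma$ is of order $p^2$.
The next theorem covers that case with explicit constants.

\begin{theorem}\label{th_explicit}
Suppose that $0<\gamma\le p^2+p-2$ and
\[
\xi=2p^2+2p+\gamma-\frac{2n(\gamma+2)}{p+1}\ge0 .
\]
Then, for every $M$ and $N$,
\[
R_0(M)-R_\gamma(M)>\frac{\gamma\,\xi}{N(N\|M\|_\F^2+np+p^2+p)} .
\]
In particular, if $n\le3p/2+1$, then $\hat M_\gamma$ dominates $\hat M_0$ for every $0<\gamma\le p^2+p-2$.
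\end{theorem}
\begin{proof}
Lemma~\ref{lem_lower} gives $2D>2\{2q+\alpha-2K_0(\alpha+1)\}\eta=\xi\eta$.
By \eqref{ident}, $\eta\ge\gamma/(\|Y\|_\F^2+p^2+p)$, and Jensen's inequality gives the bound.
Finally, $\xi$ decreases in $\gamma$.
At $\gamma=p^2+p-2$, the condition $\xi\ge0$ reads $n\le3(p+1)/2-1/p$, which holds when $n\le3p/2+1$.
\end{proof}

Thus the recommended exponent $\gamma=p^2+p-2$ gives dominance for $n\le3p/2+1$, but not for $n\ge c_2p$.
We have not optimized the constants.
In particular, they do not decide the cases $p=3$, $\gamma=10$, $n\in\{10,20\}$ simulated by \citet{MKS23}.

A shift of order $1/N$ in the squared norm removes the restriction on $n$, even under the matrix quadratic loss $(\hat M-M)^\top(\hat M-M)$ \citep{MS22}.
For this loss, \citet[Theorem~3.2]{MKS23} obtained asymptotic dominance of $\hat M_\gamma$ when $0<\gamma<2p-2$.

\begin{theorem}\label{th_matrix}
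Let $0<\gamma\le2p-2$ and $\tau\ge p(n-p-1)/N$, and let $\hat M$ be the generalized Bayes estimator for $\pi_{\gamma,\tau}$.
Then, for every $n\ge p+2$ and every $M$,
\[
\E_M[(\hat M-M)^\top(\hat M-M)]\prec\E_M[(\hat M_0-M)^\top(\hat M_0-M)].
\]
\end{theorem}
\begin{proof}
Here $\alpha\le p-1\le q-1$ and $\tau\ge2A$.
Lemma~\ref{lem_lower} with $K=1$ and $x_i\le|x|$ gives $D_i>(2\kappa-\alpha-2)\eta=(p-1-\alpha)\eta\ge0$ for every $i$.
\end{proof}

Hence a single estimator improves on $\hat M_0$ for every nonzero linear combination of the columns of $M$.

\section{Minimaxity and admissibility}\label{sec_adm}
Here, we show that $\hat M_\gamma$ with $\gamma=p^2+p-2$ is minimax and admissible for all $n\ge p+2$.
By Lemma~\ref{lem_risk} and \eqref{ident},
\begin{equation}\label{exact}
R_\gamma(M)=np+2\,\E_M\Big[|x|-\sum_i\frac{\bar u_i^2}{x_i}-2(A+\alpha)\Big]\qquad(N=1).
\end{equation}
Also, by \eqref{upsi},
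\begin{equation}\label{zbound}
|x|-\sum_i\bar u_i\le z,\qquad z=A+|x|\eta .
\end{equation}

\begin{theorem}\label{th_minimax}
If $0<\gamma\le p^2+p-2$, then $R_\gamma(M)<np/N$ for every $M$.
Hence $\hat M_\gamma$ is minimax.
\end{theorem}
\begin{proof}
We show that the integrand in \eqref{exact} is negative.
If $z\ge|x|$, then Lemma~\ref{lem_lower} gives $|x|\le A+K_0\alpha\le2A+\alpha$, which suffices.

Let $z<|x|$.
Lemma~\ref{lem_lower} gives $|x|\av{t^2}<K_0q\eta=(q+A)\eta$.
Thus, by \eqref{upsi} and \eqref{ident},
\[
\alpha\ge(|x|-A+q)\eta-|x|\av{t^2}>(|x|-2A)\eta .
\]
By the Cauchy--Schwarz inequality and \eqref{zbound}, $\sum_i\bar u_i^2/x_i\ge(|x|-z)^2/|x|$.
Since $z^2\ge4A|x|\eta$,
\[
|x|-\sum_i\frac{\bar u_i^2}{x_i}\le2z-\frac{z^2}{|x|}\le2A+2(|x|-2A)\eta<2(A+\alpha).\qedhere
\]
\end{proof}

For admissibility, we use Brown's conditions, as \citet{MKS23} suggested.
The step they left open is the boundedness of $\nabla\log m$ below.

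\begin{lemma}[\citealp{B71}]\label{lem_brown}
Let $m$ be the marginal density of a prior for the mean of a $d$-dimensional normal vector with identity covariance.
Let $\overline m(r)$ and $\underline m(r)$ be the averages of $m$ and $1/m$ over the sphere of radius $r$.
Under the quadratic loss, the generalized Bayes estimator is inadmissible if $\int_1^\infty r^{1-d}\underline m(r)\dd r<\infty$.
It is admissible if $\nabla\log m$ is bounded and $\int_1^\infty r^{1-d}\overline m(r)^{-1}\dd r=\infty$.
\end{lemma}

\begin{theorem}\label{th_adm}
Let $0<\gamma<p^2+p$.
Then $\hat M_\gamma$ is admissible under the Frobenius loss if and only if $\gamma\ge p^2+p-2$.
\end{theorem}
\begin{proof}
Put $d=np$ and $k=p^2+p-\gamma>0$, so that $\pi_\gamma$ is homogeneous of degree $k-d$.
Implied constants in this proof may depend on $n$, $p$ and $\gamma$.

Let $k>2$.
We argue as in \citet[Theorem~2.1]{MKS23}.
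Since $\pi_\gamma(M)\ge\|M\|_\F^{k-d}$, we have $\underline m(r)=O(r^{d-k})$, and Lemma~\ref{lem_brown} gives inadmissibility.

Let $k\le2$.
By Lemma~\ref{lem_risk} and \eqref{zbound},
\[
\|\nabla\log m(Y)\|_\F^2=\|\hat M_\gamma-Y\|_\F^2=2\sum_i\frac{(x_i-\bar u_i)^2}{x_i}\le2(A+|x|\eta).
\]
By \eqref{convex}, $F(sx)e^{t|x|/K_0}$ is nonincreasing in $t$.
Thus $\eta$ is at most the mean of the density proportional to $t^{\alpha-1}s^{q-\alpha-1}e^{-t|x|/K_0}$.
By Watson's lemma, this mean is asymptotic to $K_0\alpha/|x|$ as $|x|\to\infty$.
Hence $\nabla\log m$ is bounded.

By Gaussian convolution and homogeneity,
\[
\int m(Y)e^{-\|Y\|_\F^2/(2h^2)}\dd Y\le\int\pi_\gamma(M)e^{-\|M\|_\F^2/(2+2h^2)}\dd M=O(h^k)\qquad(h\ge1).
\]
Thus $\int_h^{2h}r^{d-1}\overline m(r)\dd r=O(h^2)$.
By the Cauchy--Schwarz inequality, $\int_h^{2h}r^{1-d}\overline m(r)^{-1}\dd r$ is bounded away from zero.
Summing over $h=2^j$ and applying Lemma~\ref{lem_brown} gives admissibility.
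\end{proof}

Formula \eqref{exact} also gives the risk at the origin.
There, $\E\|Y\|_\F^2=np$ and $\E\|\hat M_\gamma\|_\F^2=R_\gamma(O)$ when $N=1$, so in general $R_\gamma(O)=(p^2+p-\gamma)/N$.
The admissible minimax choice therefore lowers the risk at $O$ from $(p^2+p)/N$ to $2/N$.

\section{Bayesian prediction}\label{sec_pred}
Here, we transfer the results to prediction of an independent $\widetilde Y\sim\mathrm N_{n,p}(M,I_n,I_p)$ from $Y$, where $N\ge1$.
Let $\hat p_\gamma$ be the Bayesian predictive density based on $\pi_\gamma$, and let
\[
R^{\rm KL}_\gamma(M)=\E_M\Big[\log\frac{p(\widetilde Y\mid M)}{\hat p_\gamma(\widetilde Y\mid Y)}\Big].
\]
The uniform prior gives a minimax predictive density with constant risk $R^{\rm KL}_{\rm U}$ \citep{GLX06}.
Write $R_{\gamma,h}$ for the Frobenius risk when $N$ is replaced by $h$.
Since the marginal density is finite, Theorem~1 of \citet{BGX08} gives
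\begin{equation}\label{KL}
R^{\rm KL}_{\rm U}-R^{\rm KL}_\gamma(M)=\frac12\int_N^{N+1}\Big\{\frac{np}h-R_{\gamma,h}(M)\Big\}\dd h .
\end{equation}

\begin{theorem}
Under the assumptions of Theorem~\ref{th_main}(i) or Theorem~\ref{th_explicit}, $R^{\rm KL}_\gamma(M)<R^{\rm KL}_0(M)$ for every $M$.
If $n(\gamma+2)^2\ge c_2p^5$ and $0<\gamma<p^2+p$, the reverse strict inequality holds when $NM^\top M=\theta_0nI_p$.
For every $n\ge p+2$ and $0<\gamma\le p^2+p-2$, the density $\hat p_\gamma$ is minimax.
\end{theorem}
\begin{proof}
Insert Theorems~\ref{th_main}, \ref{th_explicit} and \ref{th_minimax} into \eqref{KL}.
For the second claim, note that $hM^\top M=2\theta nI_p$ with $\theta=\theta_0h/(2N)\in[\theta_0/2,\theta_0]$ when $N\le h\le N+1$.
\end{proof}

\appendix
\section{Differential identities and log-concavity}
Here and in Appendix~\ref{app_mono}, we also allow $p=1$.
Identities \eqref{pde} and \eqref{off} below are a form of Muirhead's differential equations for ${}_1F_1$ \citep[Section~7.5]{M82}.

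\begin{lemma}\label{lem_ibp}
Let $H=\diag(h_i)$, and let $\varphi$ be a smooth function on symmetric matrices with symmetric gradient $\nabla\varphi$.
Then
\begin{equation}\label{ibp}
\E_x\Big[\varphi(Q)\sum_ih_i\Big\{\Big(\frac n2-x_i\Big)Q_{ii}+(QXQ)_{ii}-\kappa\Big\}\Big]=\E_x\big[\tr\{\nabla\varphi\,(HQ-QHQ)\}\big].
\end{equation}
Moreover,
\begin{gather}
\Big(\frac n2-x_i\Big)b_i+\sum_jx_j\E_x[Q_{ij}^2]=\kappa,\label{pde}\\
2x_j\E_x[Q_{ij}^2]=x_j\frac{b_i-b_j}{x_i-x_j}=1-b_i+\frac{\psi_i-\psi_j}{x_i-x_j}\qquad(x_i\ne x_j),\label{off}\\
\partial_i\psi_i+\frac12\sum_{j\ne i}\frac{\psi_i-\psi_j}{x_i-x_j}+b_i\psi_i=0,\label{psipde}
\end{gather}
where the quotients in \eqref{psipde} are extended smoothly to $x_i=x_j$.
\end{lemma}
\begin{proof}
Let $\Omega=Z^\top Z=I_p-Q$, and consider the vector field $\dot Z=-ZHQ/2$.
It induces
\[
\dot Q=(QH\Omega+\Omega HQ)/2=(HQ+QH)/2-QHQ .
\]
It is tangent to the boundary of $\{\|Z\|\le1\}$, because $Qv=0$ implies $v^\top\dot Qv=0$.
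The fields $ZH$ and $ZHZ^\top Z$ have divergences $2a\tr H$ and $(2a+1+p)\tr H\Omega$.
Hence $\dot Z$ has divergence $\kappa\tr H-(n/2)\tr HQ$.
The divergence theorem for $\varphi(Q)e^{\tr XQ}\dot Z$ gives \eqref{ibp}, and $\varphi=1$ gives \eqref{pde}.

The untilted law of $Q$ is invariant under rotations in the $(i,j)$ plane.
For such a rotation, $\dot Q_{ij}=Q_{jj}-Q_{ii}$ and $\tr X\dot Q=2(x_i-x_j)Q_{ij}$.
Differentiating $\E[Q_{ij}e^{\tr XQ}]$ along it gives the first equality in \eqref{off}.
The second follows from \eqref{upsi}.
Finally,
\[
x_i\E_x[Q_{ii}^2]=x_ib_i^2+x_i\partial_ib_i=u_ib_i+1-b_i+\partial_i\psi_i .
\]
Substituting this and \eqref{off} into \eqref{pde} gives \eqref{psipde}.
\end{proof}

\citet{CFM04} proved that the standard Gaussian measure of $\diag(e^{y_1},\dots,e^{y_k})\mathcal K$ is log-concave in $y$ for every symmetric convex set $\mathcal K\subset\mathbb R^k$.
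Since $\{G:G^\top G\preceq X\}=\{ZX^{1/2}:\|Z\|\le1\}$, the symmetric function $\log P$ is concave in $(\log x_1,\dots,\log x_p)$.
Therefore,
\begin{equation}\label{Bthm}
\partial_i\psi_i\le0,\qquad\cE\rho\le0,\qquad(x_i-x_j)(\psi_i-\psi_j)\le0 .
\end{equation}
By \eqref{upsi}, its Hessian has entries $x_ix_j\Cov_x(Q_{ii},Q_{jj})-\delta_{ij}x_i(1-b_i)$.
Hence, for every set $\cS$ of indices,
\begin{equation}\label{Bvar}
\Var_x(T_\cS)\le\sum_{i\in\cS}x_i,\qquad T_\cS=\sum_{i\in\cS}x_iQ_{ii}.
\end{equation}

\section{Monotonicity of truncated Wishart means}\label{app_mono}
\begin{proof}[Proof of Lemma~\ref{lem_mono}]
Put $\chi_i=\cE\psi_i=x_i\partial_i\rho$.
By symmetry, it suffices to prove $\chi_1\le0$.
We fix $a$ and use induction on $p\ge1$, with a maximum principle for $J=\chi_1/\psi_1$.

\emph{Step 1: extension to infinite $x_i$.}
Put $z_i=1/x_i$, and let $z$ range over $\mathcal Z=[0,\infty)^p\setminus\{0\}$.
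Let $\Lambda(G)$ be the largest eigenvalue of $\sum_iz_iG_iG_i^\top$, where $G_i$ is the $i$th column of $G$.
It is almost surely positive and simple.
Let $v$ be a corresponding unit eigenvector.
Then $P=\Pr(\Lambda(G)\le1)$.

The direction $\Theta=G/\|G\|_\F$ is independent of the gamma variable $\|G\|_\F^2$.
Put $r=1/\Lambda(\Theta)$ and $k(r)=r^Ae^{-r}/\Gamma(A)$, and let $\Psi=-\partial\log P/\partial z_1=x_1\psi_1$.
Since $\partial r/\partial z_1=-r^2(v^\top\Theta_1)^2$,
\begin{equation}\label{polar}
P=\E\int_0^r\frac{k(y)}y\dd y,\qquad\rho P=\E[k(r)],\qquad\Psi P=\E[rk(r)(v^\top\Theta_1)^2].
\end{equation}
Scaling $x$ multiplies $r$ by the same factor and does not change $v$.
Hence
\[
J=\cE\log\Psi-1=A-\rho-\frac{\E[r^2k(r)(v^\top\Theta_1)^2]}{\E[rk(r)(v^\top\Theta_1)^2]} .
\]
By bounded convergence, these formulas define continuous functions on $\mathcal Z$, with $P,\rho,\Psi>0$.
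Since $r\ge\min_ix_i$, we have $J\le A-\min_ix_i$, so $J<0$ near $z=0$.
Also, $P\to0$ as $\max_iz_i\to\infty$.

Suppose that $J>0$ somewhere.
Then $\sqrt P\,J$ attains a maximum $\lambda>0$ at some $z^*\in\mathcal Z$.

\emph{Step 2: the maximum is interior.}
If $z_1^*>0$ and another coordinate of $z^*$ vanishes, then $J(z^*)$ is a value of the corresponding function for fewer columns.
It is nonpositive by induction.

Now let $z_1=0$.
By the polar decomposition, $\rho P$ is the value at $1$ of the continuous density of $\Lambda(G)$.
Likewise, $\Psi P$ is the value at $1$ of the continuous density of the measure $\E[(v^\top G_1)^2;\Lambda(G)\in\cdot\,]$.
Here $G_1$ is independent of $(\Lambda(G),v)$, so $\Psi=\rho/2$.
Thus $J=\cE\rho/\rho-1<0$, by \eqref{Bthm} for fewer columns.

Consequently, $z^*$ corresponds to a point $x^*\in(0,\infty)^p$.
When $p=1$, neither boundary case occurs.

\emph{Step 3: there is no interior maximum.}
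Put
\[
g_i=x_i\partial_i(\rho+2\lambda P^{-1/2})=\chi_i-\lambda P^{-1/2}\psi_i .
\]
Then $g_1\le0$ everywhere and $g_1(x^*)=0$.
The function $g_j$ is obtained from $g_1$ by exchanging $x_1$ and $x_j$, so $g_j\le0$.
Moreover,
\begin{equation}\label{curl}
x_1\partial_1g_j=x_j\partial_jg_1 .
\end{equation}
Define
\[
\cT g=\partial_1g_1+\frac12\sum_{j\ge2}\frac{g_1-g_j}{x_1-x_j},\qquad B=1+\frac{2\psi_1-a}{x_1}.
\]
Equation \eqref{psipde} reads $\cT\psi=-\psi_1-\psi_1(\psi_1-a)/x_1$.
Using $\cT\cE=(\cE+1)\cT$ and the product rule, we get
\[
\cT\chi=-B\chi_1-\psi_1,\qquad\cT(P^{-1/2}\psi)=P^{-1/2}\Big(-B\psi_1+\frac{\psi_1^2}{2x_1}\Big).
\]
Therefore,
\begin{equation}\label{geq}
\cT g+Bg_1+\psi_1+\frac{\lambda\psi_1^2}{2x_1\sqrt P}=0 .
\end{equation}

We differentiate \eqref{geq} in $x_1$ at $x^*$.
There, $\nabla g_1=0$ and $\nabla^2g_1\preceq O$, and \eqref{curl} gives $\partial_1g_j=0$.
If $x_j^*\ne x_1^*$, then
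\[
\partial_1\frac{g_1-g_j}{x_1-x_j}=\frac{g_j}{(x_1-x_j)^2}\le0 .
\]
If $x_j^*=x_1^*$, then $\partial_1^2g_j=\partial_j^2g_1$ by symmetry, and $\partial_1^2g_j=\partial_1\partial_jg_1$ by \eqref{curl}.
A Taylor expansion in $x_1$ gives
\[
\partial_1\frac{g_1-g_j}{x_1-x_j}=\frac12\partial_1^2(g_1-g_j)=\frac12(\partial_1-\partial_j)^2g_1\le0 .
\]
Hence $\partial_1\cT g\le0$ at $x^*$.
Also, $\partial_1(Bg_1)=0$ there, and $\partial_1\psi_1\le0$ by \eqref{Bthm}.
The last term of \eqref{geq} has a strictly negative derivative, because $\psi_1$ is positive and nonincreasing in $x_1$ and $P$ is nondecreasing.
The derivative of the left side of \eqref{geq} is thus negative, a contradiction.
\end{proof}

\section{Variance of the truncated Wishart trace}
We use three standard facts about a random vector or matrix $S$ with density $e^{-\Phi}$ on a convex set, where $\Phi$ is convex.
\begin{enumerate}
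\item[(a)] If $\nabla^2\Phi\succ O$, then $\Var\varphi(S)\le\E[\nabla\varphi^\top(\nabla^2\Phi)^{-1}\nabla\varphi]$ \citep{BL76}.
\item[(b)] The $L^1$, $L^2$ and $L^4$ norms of any seminorm of $S$ agree up to absolute constants \citep{Bo74}.
\item[(c)] If $S$ is a $k\times l$ matrix, possibly restricted to be symmetric, and $\nabla^2\Phi\succeq\sigma I$, then $\E\|S-\E S\|\le C\sqrt{(k+l)/\sigma}$.
\end{enumerate}
For (c), apply (a) to the exponential tilts of $S$.
This shows that unit linear functionals are sub-Gaussian with variance proxy $1/\sigma$.
Then take the maximum over $1/4$-nets of the two unit spheres.

\begin{proof}[Proof of Lemma~\ref{lem_var}]
If $n\le4(p+1)$, then \eqref{Bvar} and \eqref{convex} give $\Var_x(\tr XQ)\le|x|\le4U$.
Assume $n>4(p+1)$, so that $a-\kappa>n/4$.
Under $\E_x$, the matrix $Q$ has density proportional to $\det(\Omega)^{a-\kappa}e^{\tr XQ}$ on $O\prec Q\prec I_p$, where $\Omega=I_p-Q$.
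The Hessian of its negative logarithm in the direction $S$ is $(a-\kappa)\tr(\Omega^{-1}S\Omega^{-1}S)\ge(n/4)\|S\|_\F^2$.
Thus (a) gives
\begin{equation}\label{BL}
\Var_x\varphi(Q)\le\frac4n\E_x\|\Omega^{1/2}\nabla\varphi\,\Omega^{1/2}\|_\F^2 .
\end{equation}
Put $\Xi=Q-\diag(b_i)$ and $W=X^{1/2}\Omega X^{1/2}$.
Applying (b) and (c) to $\Xi$, and to the centered truncated Gaussian matrix $ZX^{1/2}$, gives
\begin{equation}\label{norms}
\E_x\|\Xi\|^2\le Cp/n,\qquad\E_x\|W\|^2\le Cn^2 .
\end{equation}

Let $\beta=\varepsilon\sqrt{p/n}$, where $\varepsilon\le1/2$ is a small absolute constant chosen below.
Split the indices into $\cS=\{i:b_i\le\beta\}$ and its complement $\cL$.
By \eqref{Bvar}, $\Var_x(T_\cL)\le\sum_{j\in\cL}x_j\le U/\beta$.
By \eqref{off} and symmetry, $x_i<x_j$ whenever $i\in\cS$ and $j\in\cL$.
If $\cL$ has at least $p/2$ elements, then $\Var_x(\tr XQ)\le|x|\le2U/\beta$, and we are done.
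Assume that it has fewer.
It remains to bound $\Var_x(T_\cS)$.

Let $i\in\cS$.
By \eqref{upsi}, $x_i(1-b_i)\le a$, so $x_i\le n$.
By \eqref{off} and \eqref{Bthm},
\[
\sum_{j\in\cL}x_j\E_x[Q_{ij}^2]\le p/4\le\kappa/2 .
\]
The principal submatrix of $Q$ indexed by $\cS$ is positive semidefinite, with norm at most $\beta+\|\Xi\|$.
Hence, by the Cauchy--Schwarz inequality, (b) and \eqref{norms},
\[
\sum_{j\in\cS}x_j\E_x[Q_{ij}^2]\le n\,\E_x[Q_{ii}(\beta+\|\Xi\|)]\le Cn\beta\sqrt{p/n}=C\varepsilon p\le\kappa/4,
\]
where the last step fixes $\varepsilon$.
Thus $\E_x(\Xi X\Xi)_{ii}\le\E_x(QXQ)_{ii}\le3\kappa/4$, and \eqref{pde} gives $(n/2-x_i)b_i\ge\kappa/4$.

Define $h_i=x_i/(n/2-x_i+2u_i)$ for $i\in\cS$, and $h_i=0$ otherwise.
For $i\in\cS$,
\begin{equation}\label{hbound}
0<h_i\le4u_i/\kappa\le4n\beta/\kappa\le C\sqrt{n/p}.
\end{equation}
Put $\Upsilon=\tr(H\Xi X\Xi)$.
Since $(QXQ)_{ii}=u_ib_i+2u_i\Xi_{ii}+(\Xi X\Xi)_{ii}$, the sum on the left of \eqref{ibp} equals $T_\cS+\Upsilon$ plus a constant.
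Taking $\varphi=T_\cS-\E_xT_\cS$ there, and using $QHQ\succeq O$, we get
\[
\Var_x(T_\cS)+\Cov_x(T_\cS,\Upsilon)\le\sum_ih_iu_i,\qquad\text{and so}\qquad\Var_x(T_\cS)\le2\sum_ih_iu_i+\Var_x(\Upsilon).
\]
Now $\nabla\Upsilon=H\Xi X+X\Xi H$, so
\[
\|\Omega^{1/2}\nabla\Upsilon\,\Omega^{1/2}\|_\F^2\le4\|W\|\,\|H\Xi X^{1/2}\|_\F^2 .
\]
By \eqref{BL}, the Cauchy--Schwarz inequality, \eqref{norms} and (b),
\[
\Var_x(\Upsilon)\le C\,\E_x\|H\Xi X^{1/2}\|_\F^2=C\sum_ih_i^2\,\E_x(\Xi X\Xi)_{ii}\le C\kappa\sum_ih_i^2\le C\sum_ih_iu_i .
\]
By \eqref{hbound}, $\Var_x(T_\cS)\le C\sqrt{n/p}\,U$.
The lemma follows from $\tr XQ=T_\cS+T_\cL$.
\end{proof}

\end{document}
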